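# Smoothing Norms Without Symmetry and the Uniform Error of Regularization on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov regularization of $Kf=g$ on the two-dimensional sphere, where $K$ commutes with rotations and its singular values satisfy $0<\sigma_{n+1}\le\rho\sigma_n$, $\rho<1$. Harmonic continuation and the backward heat equation are examples. The error is the worst maximum-norm error over a Hölder ball of order $s$. The regularization parameter is comparable to the square of the noise level $\epsilon$, and $N$ is the first degree with $\sigma_N\le\epsilon$. No method has an error of smaller order than $N^{-s}$. Every rotation-invariant smoothing norm has an error of order at least $\min(1,N^{1/2-s})$ for most noise levels. We construct a smoothing norm, depending on $K$ but not on $s$, whose error is $O(N^{-s}\log^8N)$. It is built from orthogonal projections that commute with the Laplacian, reproduce polynomials of degree $N$, have degree at most $28N$, and have Lebesgue constants $O(\log^8N)$.

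## 1. Introduction

Give the unit sphere in $\mathbb R^3$ its surface measure, normalized to total mass 1. Let $Y_{n,m}$, $|m|\le n$, be the usual orthonormal spherical harmonics, and let $\mathcal P_N$ be the span of those with $n\le N$. Our problem is

$$Kf=g,\qquad KY_{n,m}=\sigma_nY_{n,m},\qquad 0<\sigma_{n+1}\le\rho\sigma_n,\tag{1}$$

where $\rho<1$ is fixed. For $\sigma_n=\rho^n$, this is the continuation of a harmonic function from the sphere of radius $\rho$ to the unit sphere. For $\sigma_n=\rho^{n(n+1)/2}$, it is the backward heat equation.

Tikhonov's approximation $f(\alpha,g)$ is the solution of

$$\text{Minimize }\ \|Kf-g\|_2^2+\alpha\Omega(f).\tag{2}$$

*Definition 1.* A *smoothing norm* is a closed, densely defined quadratic form $\Omega$ on $L_2$ with $\Omega(f)\ge c\|f\|_2^2$ for some $c>0$. It is *diagonal* if $\Omega(f)=\sum b_{n,m}|\langle f,Y_{n,m}\rangle|^2$.

By Schur's lemma, every rotation-invariant smoothing norm is diagonal.

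Cullum [1], continuing work of Franklin [2], examined the one-dimensional versions of our two examples. She argued that $\Omega$ should be fitted to the decay of the singular values and to the smoothness of the solution. Her norms are diagonal in the Fourier basis, so choosing one amounts to choosing a growth rate. She asks for pointwise convergence in numerical work, although her estimates are in $L_2$. We ask how much the choice of $\Omega$ can achieve when the error is measured uniformly.

For $s>0$, let $C^s$ be the space of continuous functions with

$$\|f\|_{(s)}=\|f\|_\infty+\sup_{n\ge0}\,(n+1)^s\operatorname{dist}_\infty(f,\mathcal P_n)<\infty .$$

For noninteger $s$ this is the Hölder space of order $s$; see Dai and Xu [3]. Put

$$E(\Omega,\alpha,\epsilon)=\sup\{\|f(\alpha,g)-f_0\|_\infty:\ \|f_0\|_{(s)}\le1,\ \|g-Kf_0\|_2\le\epsilon\}.$$

As in [1] and [2], we couple the parameter to the noise level by

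$$d_1\epsilon^2\le\alpha\le d_2\epsilon^2,\tag{3}$$

with fixed $d_1,d_2>0$. We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ for two such inequalities.

Let $N=N_\epsilon$ be the least $n$ with $\sigma_n\le\epsilon$, and let $P_n$ be the Legendre polynomial. The two functions $\pm P_N(x_3)/(2(N+1)^s)$ lie in the unit ball of $C^s$ and are both consistent with $g=0$. Hence every method has worst-case error $\gtrsim N^{-s}$. A smooth spectral cutoff at degree $N/2$ attains this order [3, Chapter 2]. However, a diagonal Tikhonov filter for (1) is abrupt for most $\alpha$, as we shall see.

For errors in $L_2$, the choice of norm and the optimal rates are treated in Natterer [4], Mair [5] and Hohage [6]. Uniform estimates on the sphere, with rotation-invariant penalties, are given in An, Chen, Sloan and Womersley [7] and in Cao, Pereverzyev, Sloan and Tkachenko [8]. The obstacle for an abrupt filter is classical. Gronwall [9] showed that the orthogonal projection onto $\mathcal P_N$ has norm of order $N^{1/2}$ on $L_\infty$. Daugavet [10] showed that no projection onto $\mathcal P_N$ has a smaller norm.

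In Section 2 we show that, under (3), this obstacle affects every diagonal norm:

$$E\gtrsim\min(1,N^{1/2-s})\quad\text{for most }\epsilon .$$

Thus no adjustment of the growth rate avoids the loss of half a derivative.

Sections 3 and 4 contain the main construction. We select a subspace of each eigenspace of the Laplacian so that their sum lies between $\mathcal P_N$ and $\mathcal P_{28N}$, and the orthogonal projection onto the sum has norm $O(\log^8N)$ on $L_\infty$. We know of no earlier bound of smaller order than $N^{1/2}$ for such projections. Bourgain [11] used the freedom to choose bases within spaces of homogeneous polynomials for a different purpose, namely to make the basis functions uniformly bounded.

In Section 5 we assemble these projections into one smoothing norm for which, under (3),

$$E\lesssim N^{-s}\log^8N\quad\text{for every }s>0\text{ and all small }\epsilon .$$

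For harmonic continuation and $s>1/2$, the rate improves from $(\log1/\epsilon)^{1/2-s}$ to $(\log1/\epsilon)^{-s}(\log\log1/\epsilon)^8$.

## 2. Diagonal Norms

The lower logarithmic density of a set $\mathcal E\subset(0,1)$ is

$$\liminf_{a\downarrow0}\ \frac1{\log(1/a)}\int_{\mathcal E\cap(a,1)}\frac{d\epsilon}{\epsilon}.$$

**THEOREM 1.** *Let $K$ satisfy (1), let $\Omega$ be diagonal, and let $s>0$.*

(a) *If $b_{n,0}$ is nondecreasing in $n$, then $E(\Omega,\alpha,\epsilon)\ge c\min(1,N_\epsilon^{1/2-s})$ for all $\alpha>0$ and $\epsilon<\sigma_0$.*

(b) *In general, for each $0<\theta<1$ there is a set of $\epsilon$ of lower logarithmic density at least $1-\theta$ on which*

$$E(\Omega,\alpha,\epsilon)\ge c\,\theta\min(1,N_\epsilon^{1/2-s})$$

*for every $\alpha$ satisfying (3).*

(c) *If $s<1/2$, there is an $f_0\in C^s$ with $\limsup_{\alpha\downarrow0}\|f(\alpha,Kf_0)\|_\infty=\infty$.*

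*The constant $c>0$ depends only on $\rho,s,d_1,d_2$.*

*Proof.* For exact data, (2) multiplies $Y_{n,0}$ by

$$q_n(\alpha)=\frac{\sigma_n^2}{\sigma_n^2+\alpha b_{n,0}} .$$

Put $\delta(\alpha)=\sum_nq_n(1-q_n)$. We first prove that

$$E(\Omega,\alpha,\epsilon)\gtrsim\frac{\min(1,N_\epsilon^{1/2-s})}{1+\delta(\alpha)}.\tag{4}$$

We may assume $E\le1/4$. Taking $f_0=1$ with exact data gives $q_0\ge3/4$. Taking $f_0=0$ and $g=\epsilon Y_{n,0}$ gives $q_n\le E\sigma_n/\epsilon\le1/4$ for $n\ge N_\epsilon$.

Let $n_2\le N_\epsilon+1$ be the first even index with $q_{n_2}\le1/4$. Let $n_1$ be the last even index before it with $q_{n_1}\ge3/4$. Each even index strictly between them contributes at least $3/16$ to $\delta$. Hence some even $n\in[n_1,n_2)$ satisfies

$$q_n-q_{n+2}\gtrsim(1+\delta)^{-1}.$$

Take $f=P_n(x_3)-P_{n+2}(x_3)$. Stieltjes' inequality states that $\|f\|_\infty\lesssim(n+1)^{-1/2}$; see Szegő [12, §7.33]. Thus $\|f\|_{(s)}\lesssim(n+1)^{s-1/2}$. At the north pole $f$ vanishes, while $f(\alpha,Kf)$ equals $q_n-q_{n+2}$. Therefore

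$$\frac{\|f(\alpha,Kf)-f\|_\infty}{\|f\|_{(s)}}\gtrsim\frac{(n+1)^{1/2-s}}{1+\delta(\alpha)},\tag{5}$$

and (4) follows.

In case (a), the numbers $y_n=\alpha b_{n,0}/\sigma_n^2$ satisfy $y_{n+1}\ge\rho^{-2}y_n$. So $\delta=\sum y_n/(1+y_n)^2$ is bounded independently of $\alpha$.

For (b), use $q_n(1-q_n)=-\alpha q_n'(\alpha)$. For small $a$,

$$\int_a^1\delta(\epsilon^2)\frac{d\epsilon}\epsilon\le\sum_nq_n(a^2)\le C_\rho\log(1/a).$$

Hence $\delta(\epsilon^2)\le C_\rho/\theta$ on a set of the required density. Multiplying $\alpha$ by a factor in $[d_1,d_2]$ changes $\delta$ by a bounded factor, so (4) gives (b).

For (c), choose $\alpha_k\downarrow0$ with $\delta(\alpha_k)$ bounded. We have $q_n\to0$ as $n\to\infty$, and $q_n(\alpha_k)\to1$ for fixed $n$. So for large $k$ the indices $n_1,n_2$ exist, $n_2\to\infty$, and $n_2-n_1$ stays bounded. The right side of (5) is then unbounded, and the Banach–Steinhaus theorem applies. Q.E.D.

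*Comments.* Part (a) covers the Sobolev norms and the spherical analogues of the exponential norms in [1]. Part (b) also permits irregular weights that depend on $m$. It makes no claim about the exceptional noise levels.

## 3. Operators Concentrated Near a Great Circle

We need an $L_\infty$ estimate for operators given by band matrices in the basis $Y_{n,m}$. We use the Condon–Shortley phases. Let $DY_{n,m}=nY_{n,m}$, and let $J=(J_1,J_2,J_3)$ be the angular momentum. Thus $J_3Y_{n,m}=mY_{n,m}$, and $e^{i\varphi J_3}$ is a rotation about the $x_3$-axis.

Let $N,L,\mu$ be parameters with $L\le N^{1/2}$ and $|\mu|\le1/4$. Put

$$\nu=(1-\mu^2)^{1/2},\qquad\omega(\mu,\varphi)=(\nu\cos\varphi,\ \nu\sin\varphi,\ \mu).$$

*Definition 2.* An operator $A$ has *profile* $F$ if, for some integer $r_0$,

$$AY_{n,m}=\frac1L\sum_kF(u,v,w)\,Y_{n+r_0,m+k},\qquad u=\frac nN,\quad v=\frac{L(m-\mu n)}N,\quad w=\frac kL.\tag{6}$$

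The class $\mathcal S$ consists of sums of boundedly many such operators, where $r_0$ is bounded, $F$ is supported in a fixed compact subset of $(0,\infty)\times\mathbb R^2$, and $F$ and each of its derivatives are bounded. All bounds are uniform in $N,L,\mu$.

We assume that $L$ exceeds a constant depending on the supports. Then every harmonic $Y_{n,m}$ that occurs has $n\asymp N$ and $|m|\le n/2$.

**LEMMA 1.** *Let $A\in\mathcal S$, let $t,\varphi$ be real, and put $\lambda=1+N|t|/L^2$. The kernel of $X=e^{itD}e^{-i\varphi J_3}Ae^{i\varphi J_3}$ satisfies*

$$\int|X(x,y)|\,dy\lesssim\lambda\,\bigl(1+L|x\cdot\omega(\mu,\varphi)|\bigr)^{-2}.\tag{7}$$

The principle that a wave group acts almost as a translation on a narrow sector of directions is that of Seeger, Sogge and Stein [13]. We prove the version needed here by commutators, in the manner of Beals [14].

*Proof.* By a rotation we may take $\varphi=0$. Write $\omega=(\nu,0,\mu)$ and

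$$h(x)=\nu x_1+\mu x_3,\qquad Z(x)=\nu x_3-\mu x_1-ix_2 .$$

Then $h=x\cdot\omega$ and $h^2+|Z|^2=1$.

*Part a. Products and Commutators.* Consider an operator of the form

$$UY_{n,m}=\sum_{l=-1}^1\bigl(U_l(m/n)+n^{-1}\widetilde U_l(m/n,1/n)\bigr)Y_{n+r,m+l},$$

with smooth $U_l,\widetilde U_l$. Put $U^{(0)}=\sum U_l$ and $U^{(1)}=\sum lU_l$. Let $A$ have profile $F$. Modulo $N^{-1}\mathcal S$, the profiles of $UA$ and $AU$ are

$$\sum_lU_l(\tau')F\Bigl(u,v,w-\frac lL\Bigr)\quad\text{and}\quad\sum_lU_l(\tau)F\Bigl(u,\ v+\frac{(l-\mu r)L}N,\ w-\frac lL\Bigr),$$

where

$$\tau=\frac mn=\mu+\frac v{Lu},\qquad\tau'=\frac{m+k}n=\tau+\frac{Lw}{Nu}.$$

Since $L^2\le N$, Taylor's formula gives three rules.

1. If $U^{(0)}(\mu)=0$, then $UA\in L^{-1}\mathcal S$.
2. If also $(U^{(0)})'(\mu)=U^{(1)}(\mu)=0$, then $UA\in L^{-2}\mathcal S$.
3. Modulo $N^{-1}\mathcal S$, the commutator $[U,A]$ has profile

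$$\frac LN\Bigl(\frac wu(U^{(0)})'(\mu)\,F-\bigl(U^{(1)}(\mu)-\mu rU^{(0)}(\mu)\bigr)\partial_vF\Bigr).$$

We apply these rules to the standard recurrences for $Y_{n,m}$; see Varshalovich, Moskalev and Khersonskii [15, Chapter 5]. Multiplication by a coordinate is a sum of two operators of the above form, with $r=1$ and $r=-1$. The only nonzero leading coefficients are

$$x_3:\ U_0=\tfrac12\sqrt{1-\tau^2},\qquad x_1+ix_2:\ U_1=-\tfrac12(r+\tau),\qquad x_1-ix_2:\ U_{-1}=\tfrac12(r-\tau).$$

The operator $J_1D^{-1}$ has $r=0$ and $U_{\pm1}=\frac12\sqrt{1-\tau^2}$.

Split the multiplication operators as $h=h_1+h_{-1}$ and $Z=Z_1+Z_{-1}$ according to $r$. Put $\kappa(\tau)=\mu\tau+\nu\sqrt{1-\tau^2}$, so that $\kappa(\mu)=1$ and $\kappa'(\mu)=0$. We find

$$\begin{aligned}
I-(\omega\cdot J)D^{-1}&:\quad U^{(0)}=1-\kappa(\tau),&&U^{(1)}=0;\\
h_r&:\quad U^{(0)}=\tfrac12\bigl(\mu\sqrt{1-\tau^2}-\nu\tau\bigr),&&U^{(1)}=-\tfrac12\nu r;\\
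Z_r&:\quad U^{(0)}=\tfrac12(r+\kappa(\tau)),&&U^{(1)}=\tfrac12(\mu r+\tau).
\end{aligned}$$

The three rules now give

$$(D-\omega\cdot J)A\in\frac N{L^2}\mathcal S,\qquad h_rA\in\frac1L\mathcal S,\qquad Z_{-1}A\in\frac1{L^2}\mathcal S,\tag{8}$$

$$[h_r,A]\in\frac LN\mathcal S,\qquad[Z_r,A]\in\frac1N\mathcal S.\tag{9}$$

An operator $U$ that raises the degree by $r$ satisfies $Ue^{itD}=e^{-irt}e^{itD}U$. Hence, for $X=e^{itD}A$,

$$\begin{aligned}
hX-Xh&=e^{itD}\sum_{r=\pm1}\bigl([h_r,A]+(e^{-irt}-1)h_rA\bigr)\ \in\ \frac{\lambda L}N\,e^{itD}\mathcal S,\\
e^{it}ZX-XZ&=e^{itD}\bigl([Z,A]+(e^{2it}-1)Z_{-1}A\bigr)\ \in\ \frac\lambda N\,e^{itD}\mathcal S.
\end{aligned}\tag{10}$$

*Part b. An $L_2$ Estimate.* We claim that every $X\in e^{itD}\mathcal S$ satisfies

$$\|X(x,\cdot)\|_2\lesssim NL^{-1/2}(1+L|h(x)|)^{-2}.\tag{11}$$

The matrices (6) have bounded row and column sums, so $\mathcal S$ is bounded on $L_2$. By (8), so is $\bigl(I+L^2N^{-1}(D-\omega\cdot J)\bigr)^2X$. Let $Y^\omega_{n,m}$ be the harmonics with polar axis $\omega$. The Schwarz inequality gives

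$$\|X(x,\cdot)\|_2^2\lesssim\sum_{n\asymp N}\ \sum_{j=0}^{2n}(1+jL^2/N)^{-4}\,|Y^\omega_{n,n-j}(x)|^2.\tag{12}$$

The addition theorem, continued to an imaginary angle, gives for $0<a\le1$

$$\sum_je^{-aj}|Y^\omega_{n,n-j}(x)|^2=(2n+1)e^{-na}P_n(\cosh b),\qquad\sinh\frac b2=\sqrt{1-h^2}\,\sinh\frac a2 .$$

Here $b\ge0$ and $a-b\ge cah^2$. Laplace's integral shows that

$$P_n(\cosh b)=\frac1\pi\int_0^\pi(\cosh b+\sinh b\cos\psi)^n\,d\psi\lesssim e^{nb}(1+nb)^{-1/2}.$$

Since $1+na\le(1+nb)(1+n(a-b))$, the sum over $j$ is $\lesssim n(na)^{-1/2}e^{-cnah^2}$, with a smaller $c$.

Now use $(1+y)^{-4}\lesssim\int_0^1\xi^3e^{-\xi y}\,d\xi$ in (12), with $a=\xi L^2/N$. The result is

$$\|X(x,\cdot)\|_2^2\lesssim\frac{N^2}L\int_0^1\xi^{5/2}e^{-c\xi L^2h^2}d\xi,$$

which implies (11).

*Part c. The $L_1$ Estimate.* Fix $x$ and put

$$W(y)=1+\frac N\lambda|e^{it}Z(x)-Z(y)|+\frac N{\lambda L}|h(x)-h(y)|.$$

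The two operations in (10) multiply the kernel by $h(x)-h(y)$ and by $e^{it}Z(x)-Z(y)$. Applying each twice, we see that $\|W^2X(x,\cdot)\|_2$ obeys the bound (11).

The set $\{W\le a\}$ has measure $\lesssim a^2\lambda^2L/N^2$. To see this where $|h(y)|\le1/2$, use $h$ and $\arg Z$ as coordinates. On each of the two remaining caps, use $Z$ as the coordinate. Consequently $\|W^{-2}\|_2\lesssim\lambda L^{1/2}/N$, and the Schwarz inequality gives (7). Q.E.D.

We shall add about $L$ operators of this kind. The next lemma positions their great circles so that no point is close to many of them.

**LEMMA 2.** *For every even $L\ge2$ there are integers $q_a\equiv a\pmod2$, $0\le a\le L/4$, such that*

$$\sup_x\sum_a\bigl(1+L|x\cdot\omega(a/L,\,2\pi q_a/L)|\bigr)^{-2}\lesssim\log L.\tag{13}$$

*Proof.* Choose the $q_a$ independently and uniformly among the residues modulo $L$ of the required parity. Call the sum $\Sigma(x)$.

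All the possible points $\omega$ are $c/L$-separated. A summand changes by a bounded factor when $x$ or $\omega$ moves by $1/L$. Thus

$$\mathbb E\,\Sigma(x)\lesssim L\int(1+L|x\cdot\omega|)^{-2}d\omega\lesssim1 .$$

The summands are independent and lie in $[0,1]$, so $\mathbb E\,e^{\Sigma(x)}\le e^{(e-1)\mathbb E\Sigma(x)}\lesssim1$. Sum this over a $1/L$-net of $O(L^2)$ points. For some choice of the $q_a$ we get $\Sigma\le2\log L+C$ on the net, and (13) follows. Q.E.D.

## 4. Projections That Commute with the Laplacian

In this section and the next, $\|\cdot\|$ denotes the operator norm on $L_\infty$.

**THEOREM 2.** *For every sufficiently large integer $N$ there is an orthogonal projection $Q$ on $L_2$ that commutes with the Laplacian, maps real functions to real functions, and satisfies*

$$\mathcal P_N\subset\operatorname{range}Q\subset\mathcal P_{28N},\qquad\|Q\|\le C\log^8N,$$

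*where $C$ is an absolute constant.*

We regard the degree $n$ as time. An abrupt cutoff in $m$ costs only a logarithm, and it leaves about $N$ vectors in each degree. These vectors must be removed as $n$ increases. Each is moved through a sequence of increasingly narrow wave packets, and is removed only when its packet is narrow enough for Lemma 1 to apply with $\lambda\lesssim1$ for all $|t|\le\pi$. Vectors use a given packet at equally spaced times, so the repeated use costs only the $L_1$ norm of a Dirichlet kernel.

We use two elementary facts. A multiplier $Y_{n,m}\mapsto V(m)Y_{n,m}$ is a superposition of rotations, and so:

- the indicator of a residue class has norm 1;
- the indicator of an interval of length $M\ge2$ has norm $O(\log M)$, as does any $M$-periodic function that, within one period, equals an exponential $e^{i\psi m}$ on an interval and vanishes elsewhere.

*Proof of Theorem 2. Part a. The Packets.* Let $p$ be the largest integer with $(4p+1)2^{p+1}\le N^{1/2}$. Put

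$$\Lambda=4p+1,\qquad L_j=\Lambda2^j .$$

Then $\Lambda\asymp\log N$ and $L_{p+1}\asymp N^{1/2}$. Choose a multiple $M$ of $L_{p+1}$ in $(N,2N]$ and a multiple $T$ of $2^p$ in $[N/\Lambda,2N/\Lambda]$. Put $T_j=2^{-j}T$.

Fix $m_*\in\{0,1\}$. We first work on the *band* $m_*\le m<m_*+M$. Write

$$m=m_*+c+\Lambda z,\qquad0\le c<\Lambda,\quad0\le z<M/\Lambda .$$

We call $c$ the *lane*, and write $e_{c,z}$ for $Y_{n,m}$ in the degree under consideration. Let $z_0,z_1,\dots$ be the binary digits of $z$, starting with the least significant. The *$j$-block* of $z$ is the set of $z'$ with $\lfloor z'/2^j\rfloor=\lfloor z/2^j\rfloor$.

Select one lane $c$ to be emptied. Select also $2p$ distinct other lanes $c(j,0),c(j,1)$, $1\le j\le p$, as auxiliary lanes. Take a real $\chi\in C_c^\infty(-1,1)$ with $\sum_{a\in\mathbb Z}\chi(y-a)^2=1$. Let $q_{j,a}$ be the integers from Lemma 2 for $L=L_j$, and put $\operatorname{cas}=\cos+\sin$. For $20N\le n\le28N$ and $1\le j\le p$, define

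$$\phi_{j,z}(n)=\sum_a\chi\Bigl(\frac{L_j^2\lfloor z/2^j\rfloor}n-a\Bigr)\,2^{-j/2}\sum_{z'}\operatorname{cas}\Bigl(\frac{2\pi q_{j,a}z'}{2^j}\Bigr)\,e_{c(j,z_{j-1}),\,z'},\tag{14}$$

where $z'$ runs over the $j$-block of $z$.

Since $M/n\le1/10$, only indices $0\le a\le L_j/4$ contribute. At most two consecutive ones contribute at a time, and their frequencies have opposite parity. The normalized $\operatorname{cas}$ vectors with distinct frequencies modulo $2^j$ are orthonormal. Hence $\phi_{j,z}$ is a unit vector.

Put $\phi_{0,z}=e_{c,z}$. This also has the form (14), in lane $c$, with $\chi^2$ in place of $\chi$ and $q_{0,a}=0$. The corresponding sum in (13) is $O(\log N)$ simply because it has $O(\Lambda)$ terms.

*Part b. Emptying the Lanes.* Define times

$$t_0(z)=0,\qquad t_{j+1}(z)=t_j(z)+T_j+z_jT_{j+1}\quad(0\le j<p).$$

Explicitly,

$$t_j(z)=\sum_{l<j}T_l+g_j(z)T_j,\qquad g_j(z)=\sum_{l<j}z_l2^{j-1-l}.\tag{15}$$

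On each $j$-block, $g_j$ is a bijection onto $\{0,\dots,2^j-1\}$. For $j\ge1$ its parity is $z_{j-1}$.

Take a smooth function $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. For a time $t$, put $\vartheta_j=\vartheta((t-t_j(z))/T_j)$ and

$$\gamma_0=\cos\vartheta_1,\qquad\gamma_j=\sin\vartheta_j\cos\vartheta_{j+1}\ \ (0<j<p),\qquad\gamma_p=\sin\vartheta_p\cdot\mathbf 1_{\{t\le t_p(z)+T_p\}} .$$

The intervals $[t_j,t_j+T_j]$ follow one another without overlapping. Therefore at most two consecutive $\gamma_j$ are nonzero at any time. Moreover, $\sum\gamma_j^2$ equals 1 up to time $t_p+T_p$, and equals 0 afterwards. Different values of $j$ use different lanes, so

$$\xi_z=\sum_{j=0}^p\gamma_j\,\phi_{j,z}(n)$$

is either a unit vector or zero.

The vectors $\xi_z$ are mutually orthogonal. Indeed, for $z\ne z'$ the packets $\phi_{j,z}$ and $\phi_{j,z'}$ have disjoint supports unless $j\ge1$, the $j$-blocks coincide, and $z_{j-1}=z'_{j-1}$. In that case (15) gives $|t_j(z)-t_j(z')|\ge2T_j$. But $\gamma_j$ vanishes outside $(t_j,t_j+2T_j)$, so the two packets are never in use at the same time.

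Thus

$$\Pi(t,n)=\sum_z\xi_z\otimes\xi_z$$

is an orthogonal projection with a real matrix. It is the projection onto lane $c$ for $t\le T$, and it is zero for $t\ge3T$.

We now define a projection $Q^{(m_*)}$ degree by degree. It is zero off the band. On the band it is the identity for $n\le20N$, and zero for $n\ge20N+4T\Lambda$. The latter bound is at most $28N$.

In between, we empty the lanes in order. Stage $c$ occupies the degrees $n_c\le n\le n_c+4T$, where $n_c=20N+4Tc$.

- If $c\ge2p$, the first $2p$ lanes are already empty. Use them as the auxiliary lanes, and take $\Pi(n-n_c,n)$ on these lanes together with lane $c$.
- If $c<2p$, the last $2p$ lanes are still full. Use them as the auxiliary lanes, and take $I-\Pi(4T-n+n_c,n)$ on these lanes together with lane $c$.

All other lanes are left as they are. Each stage empties lane $c$ and restores its auxiliary lanes. The result is an orthogonal projection commuting with $D$.

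*Part c. Grouping the Terms.* Expand each $\xi_z\otimes\xi_z$. The terms $\gamma_0^2\,\phi_{0,z}\otimes\phi_{0,z}$, together with the identity on the full lanes, form a diagonal operator. On each residue class of $m$ modulo $2\Lambda$ within the band, it equals $b(D)$, where $b$ passes smoothly from 1 to 0 over a length $T/2$.

The $(C,1)$ means of spherical harmonic expansions are uniformly bounded on $L_\infty$ [9], [3, Chapter 2]. Two summations by parts therefore give

$$\|b(D)\|\lesssim\sum_n(n+1)|b(n)-2b(n+1)+b(n+2)|\lesssim N/T\le\Lambda .$$

So the diagonal operator has norm $O(\log^3N)$.

Every other term is, up to sign,

$$\gamma_{j'}\gamma_{j''}\,\phi_{j',z}\otimes\phi_{j'',z},\qquad|j'-j''|\le1 .$$

Put $j=\min(j',j'')$. Note that $\gamma_j\gamma_{j+1}=\cos\vartheta_{j+1}\sin\vartheta_{j+1}$. Hence the scalar factor has the form $\beta((t-t_j(z))/T_j)$. Here $\beta$ is one of finitely many fixed functions supported in $[0,2]$, and it depends on $z$ only through $z_j$. It is smooth if $j<p$, and of bounded variation if $j=p$.

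Fix the stage, the pair $j',j''$, and the digits $z_{j-1},z_j$ (only $z_0$ if $j=0$). The two packets do not depend on $z_0,\dots,z_{j-2}$. Summing over those digits and over the higher digits gives an operator

$$b(D)R.\tag{16}$$

In each degree, $R$ is a sum of operators $\phi_{j',z}\otimes\phi_{j'',z}$, one for each $(j+1)$-block. By (15), $b$ is a sum of at most $2^j$ translates, with equal spacing $2T_j$, of one bump of width $O(T_j)$. It vanishes outside the stage. For each stage and each $j$ there are $O(1)$ operators (16).

Put $L=L_{j+1}$ and $\widehat b(t)=\sum_nb(n)e^{-int}$. This is the transform of one bump multiplied by a Dirichlet kernel. The modulus of the Dirichlet kernel has mean $O(\log N)$ on each interval of length $\pi/T_j$.

For $j<p$, the transform of the bump is $O(T_j(1+T_j|t|)^{-3})$ on $[-\pi,\pi]$, and $N/L^2\le T_j$. For $j=p$, it is $O(T_p(1+T_p|t|)^{-1})$, and $N/L^2\lesssim1$. Summing over the intervals gives

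$$\int_{-\pi}^\pi|\widehat b(t)|\Bigl(1+\frac{N|t|}{L^2}\Bigr)dt\lesssim\begin{cases}\log N,&j<p,\\ \log^2N,&j=p.\end{cases}\tag{17}$$

*Part d. The Estimate for $R$.* Let $d\in[0,L)$ be the residue of $m-m_*$ modulo $L$. By (14), for $m$ in the band, the entry of $R$ in row $m+k$ and column $m$ is

$$C'\frac\Lambda L\sum_{a,a'}G_{a,a'}\;y_a(d+k)\,\widetilde y_{a'}(d),\qquad1\le C'\le2,\tag{18}$$

where

$$G_{a,a'}=\chi\Bigl(\frac{L_{j'}(m-d+\delta')}n-a\Bigr)\,\chi\Bigl(\frac{L_{j''}(m-d+\delta'')}n-a'\Bigr).$$

The offsets $\delta',\delta''$ are constants of modulus at most $L$. For a packet $\phi_{0,z}$, read $\chi^2$ in place of $\chi$. For each $a$, only $O(1)$ values of $a'$ occur.

The function $y_a$ vanishes outside an interval $I'\subset[0,L)$ that does not depend on $a$. Expand the $\operatorname{cas}$ and the indicator of the lane in exponentials. On $I'$, the function $y_a(d)$ is then a combination of the $2\Lambda$ exponentials $e^{-i\varphi d}$ with

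$$\varphi=\pm\frac{2\pi q_{j',a}}{L_{j'}}+\frac{2\pi l}\Lambda,\qquad0\le l<\Lambda,$$

and the coefficients have modulus at most $1/\Lambda$. The function $\widetilde y_{a'}$ has the same structure.

Since $b$ is supported in $[20N,28N]$, we may redefine $R$ by (18) with a smooth cutoff in $u=n/N$ included in $G_{a,a'}$. We take the cutoff equal to 1 on $[20,28]$ and supported in $[19,29]$. We now make two Fourier expansions.

First, choose $\eta\in C_c^\infty(-2,2)$ equal to 1 on $[-1,1]$. Expanding the indicator of $I'$ modulo $4L$ gives, for $0\le d<L$ and all $k$,

$$\mathbf 1_{I'}(d+k)=\eta(k/L)\sum_{\ell\bmod4L}c_\ell\,e^{-i\pi\ell(d+k)/(2L)},\qquad\sum_\ell|c_\ell|\lesssim\log N .$$

Second, put $\mu=a/L_{j'}$ and use the variables $u,v$ of (6). The first argument of $\chi$ becomes

$$\frac{L_{j'}}{Lu}\Bigl(v-\frac{L^2}N\cdot\frac{d-\delta'}L\Bigr).$$

The second has the same form, plus a bounded constant. Thus $G_{a,a'}$ is a smooth function of $(u,v,d/L)$, with uniformly bounded derivatives and uniformly bounded support in $(u,v)$ when $-1\le d/L\le2$. Cut it off smoothly in the last variable, leaving it unchanged on $[0,1]$, and expand with period 4:

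$$G_{a,a'}=\sum_{\ell'\in\mathbb Z}(1+|\ell'|)^{-2}F_{a,a',\ell'}(u,v)\,e^{i\pi\ell'd/(2L)} .$$

The profiles $F_{a,a',\ell'}(u,v)\eta(w)$ define operators $A_{a,a',\ell'}\in\mathcal S$, uniformly in all the indices.

Conjugating by a rotation, as in Lemma 1, multiplies the entries in (6) by $e^{-ik\varphi}$. Hence $R$ is a linear combination, with absolute coefficient sum $O(\Lambda\log N)$, of operators

$$\Bigl(\sum_{a,a'}e^{-i\varphi_aJ_3}A_{a,a',\ell'}\,e^{i\varphi_aJ_3}\,V_{a,a'}\Bigr)\Pi_{\rm band},\qquad\varphi_a=\pm\frac{2\pi q_{j',a}}{L_{j'}}+\psi.\tag{19}$$

The sign and the angle $\psi$ do not depend on $a$. The multiplier $V_{a,a'}$ collects the factors that depend only on $d$, and $\Pi_{\rm band}$ is the projection onto the band. Each of these has norm $O(\log N)$, by the facts recorded before the proof.

Composition on the right with an operator $V$ multiplies $\int|X(x,y)|\,dy$ by at most $\|V\|$, for each $x$. We may therefore apply Lemma 1 to each term of (19) at a fixed $x$, and then sum over $a$ by Lemma 2. The sign and $\psi$ merely reflect and rotate $x$. We obtain

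$$\|e^{itD}R\|\lesssim\Bigl(1+\frac{N|t|}{L^2}\Bigr)\Lambda\log^4N .$$

Now write $b(D)=(2\pi)^{-1}\int_{-\pi}^\pi\widehat b(t)e^{itD}dt$ and use (17). Summing over $j\le p$ and over the $\Lambda$ stages gives

$$\|Q^{(m_*)}\|\lesssim\log^3N+\Lambda\,(p\log N+\log^2N)\,\Lambda\log^4N\lesssim\log^8N .$$

*Part e. The Real Projection.* Let $S$ be the reflection $x_2\mapsto-x_2$, so that $SY_{n,m}=\overline{Y_{n,m}}$. Let $A_0$ be the average over rotations about the $x_3$-axis. Put

$$V_0=(I+S)\bigl(2^{-1/2}(I-A_0)+\tfrac12A_0\bigr),\qquad V_1=-i\,2^{-1/2}(I-S).$$

These operators and their adjoints are bounded on $L_\infty$ and commute with $D$. The functions $V_0Y_{n,m}$, $m\ge0$, and $V_1Y_{n,m}$, $m\ge1$, form the standard real orthonormal basis of spherical harmonics. Therefore

$$Q=V_0Q^{(0)}V_0^*+V_1Q^{(1)}V_1^*$$

is an orthogonal projection with a real matrix in that basis. It reproduces $\mathcal P_N$ because $M>N$, and it has all the other stated properties. Q.E.D.

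## 5. The Smoothing Norm

Fix a large $N_0$ and put $N_k=28^kN_0$. Let $Q_k$ be the projection of Theorem 2 for $N=N_k$, and let $Q_{-1}=0$. The ranges are nested. Hence

$$H_k=Q_k-Q_{k-1},\qquad k\ge0,$$

are mutually orthogonal projections with sum $I$. They commute with $K$, and $\operatorname{range}H_k\subset\mathcal P_{N_{k+1}}$. Define

$$\Omega_*(f)=\sum_{k\ge0}\lambda_k\|KH_kf\|_2^2,\qquad\lambda_k=\sigma_{N_{k+2}}^{-2}.\tag{20}$$

This form is closed and is finite on polynomials. By (1),

$$\Omega_*(f)\ge\sum_k\rho^{-2N_{k+1}}\|H_kf\|_2^2\ge\sum_{n,m}\rho^{-2n}|\langle f,Y_{n,m}\rangle|^2 .$$

So $\Omega_*$ is a smoothing norm, and it dominates every Sobolev norm.

**THEOREM 3.** *Let $K$ satisfy (1). For every $s>0$, all sufficiently small $\epsilon$, and every $\alpha$ satisfying (3),*

$$cN_\epsilon^{-s}\le E(\Omega_*,\alpha,\epsilon)\le CN_\epsilon^{-s}\log^8N_\epsilon ,$$

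*with positive constants independent of $\alpha$ and $\epsilon$. In particular, $f(\alpha,Kf_0)\to f_0$ uniformly as $\alpha\downarrow0$ for every Hölder continuous $f_0$.*

*Proof.* The lower bound holds for every method, as noted in Section 1. For the upper bound, put $\theta_k=(1+\alpha\lambda_k)^{-1}$. Problem (2) separates over the ranges of the $H_k$, and its solution is

$$f(\alpha,g)=\sum_k\theta_kK^{-1}H_kg .$$

Write $N=N_\epsilon$, and choose $l$ with $N_l<N\le N_{l+1}$. Then $\sigma_{N_{l+1}}\le\epsilon<\sigma_{N_l}$.

*Part a. Exact Data.* Let $\|f_0\|_{(s)}\le1$. Since $Q_k$ reproduces $\mathcal P_{N_k}$,

$$\|f_0-Q_kf_0\|_\infty\le(1+\|Q_k\|)\operatorname{dist}_\infty(f_0,\mathcal P_{N_k})\lesssim N_k^{-s}\log^8N_k.\tag{21}$$

Summation by parts gives

$$f_0-f(\alpha,Kf_0)=(1-\theta_0)f_0+\sum_{k\ge0}(\theta_k-\theta_{k+1})(f_0-Q_kf_0).$$

The weights are nonnegative, and the functions they multiply are uniformly bounded.

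The first term and the terms with $k\le l-4$ have total weight

$$1-\theta_{l-3}\le\alpha\lambda_{l-3}\lesssim(\sigma_{N_l}/\sigma_{N_{l-1}})^2\le e^{-cN}.$$

The terms with $k\ge l$ have total weight

$$\theta_l\le(\alpha\lambda_l)^{-1}\lesssim(\sigma_{N_{l+2}}/\sigma_{N_{l+1}})^2\le e^{-cN}.$$

In the three remaining terms, $N_k\asymp N$. By (21), the error for exact data is $O(N^{-s}\log^8N)$.

*Part b. Noise.* Every $f\in\mathcal P_n$ satisfies $\|f\|_\infty\le(n+1)\|f\|_2$. Hence an error of norm at most $\epsilon$ in $g$ changes the solution uniformly by at most

$$\sum_k\theta_k(N_{k+1}+1)\,\epsilon/\sigma_{N_{k+1}} .$$

For $k\le l-2$, use $\theta_k\le1$ and $\epsilon/\sigma_{N_{k+1}}\le\sigma_{N_l}/\sigma_{N_{l-1}}\le e^{-cN}$.

For $k\ge l-1$, use $\theta_k\le(\alpha\lambda_k)^{-1/2}\lesssim\sigma_{N_{k+2}}/\epsilon$. The $k$th term is then $O(N_{k+1}\rho^{N_{k+1}})$.

The whole sum is therefore exponentially small in $N$. The last assertion of the theorem follows on taking $\epsilon=\alpha^{1/2}$. Q.E.D.

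*Comments.* Suppose that the $Q_k$ are replaced by the orthogonal projections onto $\mathcal P_{N_k}$. Then (20) is rotation invariant, and for $s\ge1/2$ the same proof gives $E\lesssim N_\epsilon^{1/2-s}$. The order in Theorem 1(b) is thus attained in that range.

We may also choose an orthonormal basis of real spherical harmonics in the range of each $H_k$, and list these bases in order of $k$. This gives a single system of singular functions for all the operators (1). Its partial sums at the ends of the groups are the $Q_k$. By (21), they converge uniformly for every Hölder continuous function.

## 6. Summary

For the problems (1) and the parameter choice (3), we have determined the best power of $N_\epsilon$ that a smoothing norm can deliver in the maximum norm. For $s\ge1/2$, the best power available to a diagonal norm at all small noise levels is $N_\epsilon^{1/2-s}$. For $s<1/2$, every diagonal norm diverges on some solution in $C^s$, even with exact data. Among all smoothing norms the best power is $N_\epsilon^{-s}$, up to a logarithmic factor, for every $s>0$.

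The growth rate of $\Omega$, on which [1] concentrates, therefore does not settle the choice of norm on the sphere. The operator, the solution class and the noise bound are all rotation invariant, and yet a nearly optimal norm cannot be.

Three limitations remain. We have not tried to minimize the exponent 8, and we do not know whether some unbounded factor is necessary. The construction is given only for the two-dimensional sphere. Finally, the gain is asymptotic: our bound does not improve on $N^{1/2}$ at degrees used in computation.
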